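# Hamiltonian Learning Without a Clock: Gene Regulatory Networks from Cells with No Time Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a sparse many-body Hamiltonian can be learned from snapshots whose times are never recorded. Each snapshot is a fixed local measurement of one unknown product state, evolved for its own hidden time. The times follow an unknown law on an interval of any fixed length, and none of them needs to be short. Suppose that this law is not purely singular, that the trajectory does not revisit itself, and that the problem with known times is well conditioned. Then a classical polynomial-time algorithm recovers the $n$-qubit Hamiltonian up to scale from $O(\varepsilon^{-2-\gamma}\log n)$ snapshots, for any fixed $\gamma>0$ and any inverse-polynomial accuracy $\varepsilon$. Even with known times, $\Omega(\varepsilon^{-2}\log n)$ snapshots are needed. For the quantum gene-expression model of Sohail, Sudharshan, Pradhan and Rao, we verify the hypotheses for sparse networks with perturbed weights. We thereby recover the directed, signed network without pseudotime or a root cell. We also show that exact recovery at a fixed size is impossible in general, and that the condition on revisits cannot be dropped.

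## I. Introduction

Single-cell sequencing destroys the cell that it measures. A developing tissue therefore yields one noisy profile per cell, with no record of how far that cell had progressed. Methods that infer gene regulatory networks (GRNs) from dynamics usually replace the missing time by a *pseudotime* estimated from the same profiles [2].

This replacement has two defects. Pseudotime is at best an unknown monotone function of time. It is also correlated with the noise in the genes that are then fitted against it [3]. Snapshots are known to leave general dynamics undetermined [4]. The consistency theory for trajectory inference in [5] uses recorded times, and the label-free numerical method of [6] takes the law of the times and the initial condition as inputs.

Sohail, Sudharshan, Pradhan and Rao [1] proposed the quantum Hamiltonian-based gene-expression model (QHGM). In it, genes are qubits, the GRN is a Hamiltonian, and a cell is one local measurement of an evolved product state. Their algorithm uses pseudotime, but their recovery theorem assumes exact times and a known initial state. The theorem also assumes a strongly convex loss. Its sample sizes contain a factor $p_{\min}^{-4}$, where $p_{\min}\le 4^{-n}$ is the smallest outcome probability. It was left open whether the network can be recovered from the data that are actually available, which carry no times.

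The same question arises in quantum Hamiltonian learning. Efficient algorithms for dynamics choose both the input states and the evolution times [7]–[9], including recent algorithms designed for little or no control [10], [11]. Likelihood fitting has been demonstrated numerically at scale, with known times [12].

The closest results avoid timing by using conservation laws. Li, Zou and Hsieh [13] compare initial and final states. Cedillo Vayson de Pradenne, Cotler and Huang [14] prove polynomial-time recovery up to scale from a single unknown time. Their time may be arbitrarily long, but they need many known random inputs. Bairey, Arad and Lindner [15] use nearly stationary states, including long-time averages, with guarantees that depend on the gap of a constraint matrix. To our knowledge, no efficient guarantee was known for one unknown input and a different hidden time in every sample. Our contributions are as follows.

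**1. Learning without time labels.** We give a classical polynomial-time algorithm for bounded-degree Hamiltonians (Theorem 1). Its accuracy is not limited by the precision with which a single cell can be dated.

**2. Rigidity of the time parametrization.** A unitary trajectory has constant Fubini–Study speed [16]. We prove a robust version of this fact that uses only few-body observables and is uniform in $n$ (Proposition 2). It shows that the trajectory, viewed as an unparametrized curve, determines the Hamiltonian up to scale.

**3. Signed GRN recovery.** For sparse QHGM networks with perturbed weights and a random initial state, we prove all the hypotheses on the dynamics (Theorem 2). Entanglement fixes the direction of time, and so separates activation from repression.

**4. Limits.** The sample complexity is nearly optimal, some floor on the accuracy is unavoidable, and recurrence can destroy identifiability (Theorem 3).

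## II. Main Results

We first define the model, then describe the algorithm, and then state the guarantees and their limits.

### A. Snapshots with Hidden Times

**Definition 1 (Statistical model).** A known *dictionary* consists of at most $(4n)^k$ Hermitian operators $E_a$ on $n$ qubits. Each has norm at most one and acts on a nonempty set $S_a$ of at most $k$ qubits. Write $H(v)=\sum_a v_aE_a$.

The true Hamiltonian is $H=H(w)$, where $\|w\|_\infty\le1$ and each qubit belongs to at most $d$ terms with $w_a\neq0$. The initial state $|\psi_0\rangle$ is a pure product state. To generate a *cell*, draw $t$ from a law $\nu$ on $[0,T]$, prepare $e^{-\mathrm itH}|\psi_0\rangle$, and measure every qubit with a fixed, known, informationally complete POVM.

The learner receives the outcomes of $N$ independent cells. The times, $\nu$, $\psi_0$ and $w$ are all unknown.

QHGM is the case $E_{ij}=Q_i\otimes Y_j$ with $Q=|1\rangle\langle1|$. The weight $w_{ij}$ is the effect of gene $i$ on gene $j$. Rescaling time rescales $w$, so the target of inference is
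$$w^\circ=w/\|w\|_\infty .$$

Let $\langle O\rangle_t$ denote the expectation at time $t$, and let $\mathbf b_j(t)$ be the Bloch vector of qubit $j$. For a Pauli string $P$ of weight $|P|$, put
$$f_P(t)=\langle P\rangle_t,\qquad u^v_P(t)=\langle \mathrm i[H(v),P]\rangle_t .$$
In particular, $u^w_P=f_P'$.

*Assumptions.*

**A(i) Spread of times.** There is a set $\mathcal T\subseteq[0,T]$ of Lebesgue measure at least $p$ on which $\nu$ dominates $p$ times Lebesgue measure.

**A(ii) No return.** There is an interval $I\subseteq[0,T]$ with $\nu(I)=1$ such that
$$\frac1n\sum_j\|\mathbf b_j(t)-\mathbf b_j(t')\|^2\ge\sigma^2(t-t')^2\qquad\text{for all }t,t'\in I. \tag{1}$$

**A(iii) Conditioning with known times.** For every real vector $v$,
$$\max_{0\le r\le q}\ \max_{|P|\le\ell}\ |\partial_t^ru_P^v(0)|\ge\mu\|v\|_\infty . \tag{2}$$
If $q\ge1$, we also require that each qubit belongs to at most $d$ terms of the dictionary. If $q=0$, the dictionary may be dense, so the interaction graph may be unknown.

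Every law that is not purely singular satisfies A(i) for some $p>0$. The law may have atoms and gaps, and its support may be far from zero. Assumption A(ii) is the premise of pseudotime analysis: different stages have different mean profiles.

Assumption A(iii) does not involve $\nu$. The weights $w$ and $w+v$ generate the same time-labelled trajectory exactly when every $u_P^v$ vanishes identically. Inequality (2) excludes this quantitatively, using linear constraints of the kind found in [8], [15].

We call $k,d,T,p,\sigma,q,\ell$ and the POVM the *model constants*. The learner knows them and knows $\mu$.

### B. Algorithm

The algorithm has three stages, specified fully in Section IV and Appendix B.

*1. Grouping.* Draw a few random blocks of qubits. Use some blocks to group cells of nearly equal time. Cells are compared through their inner products with a small pilot sample, as in neighborhood smoothing for networks [17].

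*2. Removing the timing error.* Each group is still a mixture of times. Use the remaining blocks to find a signed combination of groups that reproduces a single time, to any fixed order of accuracy. This adapts the use of repeated measurements in errors-in-variables regression [18]. The result is a set of points on the trajectory, each with its tangent direction.

*3. Fitting.* Find a Hamiltonian whose predicted velocity is parallel to the tangent at all these points. The condition is linear in the weights and does not depend on the speed. We alternate linear programming with thresholding and shrink the error geometrically, in the spirit of [9].

### C. Sample Complexity

**Theorem 1.** *Assume A(i)–A(iii). There is an exponent $\beta$, depending only on the model constants, with the following property. For all $A,\gamma>0$ there is a constant $C$ such that, whenever $n\ge C$ and $\varepsilon,\mu\in[n^{-A},1]$, a classical algorithm uses*
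$$N\le C\,\mu^{-\beta}\,\varepsilon^{-2-\gamma}\log n$$
*cells and $\mathrm{poly}(n)$ time and outputs a vector $\hat w$. With probability at least $1-Cn^{-1/2}$,*
$$\operatorname{supp}\hat w\subseteq\operatorname{supp}w\qquad\text{and}\qquad\min_{\varsigma=\pm1}\|\hat w-\varsigma w^\circ\|_\infty\le\varepsilon .$$

*An example outside genomics.* Take the Rydberg dictionary $\{X_i,Q_i,Q_iQ_j\}$ on a bounded-degree graph, with $\psi_0=|0\rangle^{\otimes n}$. Suppose that the coefficients $w_{X_i}$ are bounded away from zero. The quantities $u^v_{Y_i}(0)$, $\partial_tu^v_{X_i}(0)$ and $\partial_t^2u^v_{X_iY_j}(0)$ form a triangular system in $v$. Its diagonal entries are $-2$, $-2w_{X_i}$ and $4w_{X_i}w_{X_j}$. Hence A(iii) holds with $q=\ell=2$ and constant $\mu$. Since $\|\mathbf b_i'(0)\|=2|w_{X_i}|$, A(ii) holds for a small constant $T$.

For QHGM we obtain a result at every fixed $T$, and we also determine the sign. Write $\mathbf b_i(0)=(x_i,y_i,z_i)$. As in the smoothed models of [11], [14], the weights are arbitrary up to a random perturbation.

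**Theorem 2.** *Fix $d,p,T$ and the POVM. Let $G$ be any loopless directed graph on $n$ genes with at least $pn$ edges and at most $d$ edges at each gene. Give its edges independent weights, uniform on arbitrary intervals $[\bar w_{ij}-p,\bar w_{ij}+p]\subseteq[-1,1]$. Let $\nu$ satisfy A(i). Fix $A,\gamma>0$, and let $\varepsilon\in[n^{-A},1]$.*

*In each case below, a classical polynomial-time algorithm outputs $\hat w$ with no false edges and with*
$$\|\hat w-w^\circ\|_\infty\le\varepsilon,$$
*with probability $1-O(n^{-1/2})$ over the instance and the data.*

*(a) Nothing further is known about $G$. The initial Bloch vectors are independent of each other and of the weights, with densities at most $1/p$ relative to the uniform law on the sphere. Then $N=O(n^{\beta'}\varepsilon^{-2-\gamma})$, where $\beta'$ does not depend on $A$ or $\gamma$.*

*(b) The edges of $G$ lie in a known list that never contains both $(i,j)$ and $(j,i)$. The initial state is any fixed product state with $1-y_i^2\ge p$ and $1-z_i^2\ge p$ for all $i$. Then $N=O(\varepsilon^{-2-\gamma}\log n)$.*

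The list in (b) may have order $n^2$ entries, such as all edges from one set of regulators to a disjoint set of targets. The uniform superposition is an admissible initial state in (b). In both cases each cell has its own time, so repeated measurements at a common time are not needed.

### D. Limits

**Theorem 3.** *Consider QHGM on a known directed perfect matching, with $n\ge4$ and $\psi_0=|+\rangle^{\otimes n}$. Parts (a) and (b) concern instances that satisfy A(i)–A(iii) with absolute constants.*

*(a) For $\varepsilon\le1/6$ and large $n$, achieving accuracy $\varepsilon$ with probability $1/2$ requires $\Omega(\varepsilon^{-2}\log n)$ cells, even if their times are revealed.*

*(b) For every such $n$, there are two instances with non-proportional weights and exactly the same law of the data.*

*(c) For every such $n$, there are two instances satisfying A(i) and A(iii) with absolute constants that have the same law of the data, although their normalized weights differ by $1/5$.*

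By (a), hidden times cost at most a factor $O(\varepsilon^{-\gamma})$ in the worst case when $\mu$ is constant. By (b), Theorem 1 must restrict $\varepsilon$ from below. Theorem 1 in turn shows that this ambiguity decays faster than every power of $n$. By (c), A(ii) cannot be omitted.

## III. Discussion

A large system with local interactions carries its own clock. Distant qubits are almost independent given the hidden time, so they act as repeated noisy measurements of it. This is enough to reconstruct the trajectory as a curve.

Passing from the curve to the Hamiltonian uses unitarity. For comparison, independent classical switches obeying $\dot x=a(1-x)-bx$ trace the same segment for many non-proportional pairs $(a,b)$, with clocks that are not affinely related. For a Hamiltonian, conservation of the energy variance forbids such a change of clock. The remaining choice of direction is settled in Theorem 2 by locating the moment at which the genes were unentangled.

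The results are asymptotic in $n$. The constants and the exponent $\beta$ grow quickly with $d$ and $T$, and we make no claim about networks as small as those fitted in [1]. We do not treat dense networks, branching trajectories, or unknown graphs that need $q\ge1$ in A(iii). The exact size of the ambiguity in Theorem 3(b) is also open.

## IV. Methods

**Notation.** The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $n,\varepsilon,\mu$ or the scale $h$ introduced below, and they can be computed from the fixed parameters. Define
$$\|v\|_{\rm loc}=\max_j\sum_{a:\,j\in S_a}|v_a|,\qquad \mathcal L=\mathrm i[H,\cdot\,],\qquad O(t)=e^{t\mathcal L}O .$$
We extend $f_P$ and $u_P^v$ linearly to all operators. Two qubits are adjacent if they share a term of $H$, and distances refer to this graph unless stated otherwise. Locality and analyticity estimates are collected in Appendix A.

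### A. Proof of Theorem 1

*Proof outline.* The velocity predicted by $v$ is parallel to the true velocity when all the minors
$$W^v_{P,P'}(t)=u_P^v(t)f'_{P'}(t)-u^v_{P'}(t)f'_P(t)$$
vanish. These minors are linear in $v$, and $W^w=0$. Proposition 1 estimates them, up to a scalar, at many hidden times. Proposition 2 shows that small minors force $v$ to be close to a multiple of $w$. An iteration then removes the remaining error.

**Proposition 1 (Points and tangents).** *Assume A(i) and A(ii), and fix positive integers $L,R$. Let $n\ge C$ and $n^{-1/100}\le h\le c$. From $Ch^{-2R-4}\log n$ cells one can compute, in polynomial time, a list of* frames*, each consisting of numbers $(\hat f_P,\hat d_P)_{|P|\le L}$. With probability at least $1-Cn^{-1/2}$, the following hold.*

*(a) For each frame there are $t_*\in[-Ch,T+Ch]$ and a real $\kappa$ with $c\le|\kappa|\le C$ such that*
$$|\hat f_P-f_P(t_*)|+|\hat d_P-\kappa f_P'(t_*)|\le Ch^R\qquad\text{for all }|P|\le L .$$

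*(b) For every $m\le c/h$, some $m$ frames have times that are pairwise at least $p/(16m)$ apart.*

**Proposition 2 (Rigidity).** *Assume A(i)–A(iii), and put $\ell'=\ell+2k+2qk$. There are $C$ and $\vartheta<1$, depending only on the model constants, with the following property. If $t_1,\dots,t_m\in[-1,T+1]$ are pairwise at least $p/(16m)$ apart, then every $v$ satisfies*
$$\min_{\lambda\in\mathbb R}\|v-\lambda w\|_\infty\le\frac C\mu\Big(C^m\max_{i}\max_{|P|,|P'|\le\ell'}|W^v_{P,P'}(t_i)|+\vartheta^m\|v\|_{\rm loc}\Big).$$

The proofs are in Appendices B and C.

*Parameters.* In Proposition 2, take the least $m\ge1$ with $C\vartheta^m/\mu\le1/(16d)$. Then $m\le C\log(2/\mu)$, and the coefficient of the minors is at most $C\mu^{-\beta_0}$. The exponent $\beta_0\ge1$ depends only on the model constants.

Apply Proposition 1 with constants
$$L\ge\ell'+k,\qquad R\ge\max\{4,\ 4/\gamma,\ 200A(1+\beta_0)\},$$
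and with $h=c_1(\varepsilon\mu^{\beta_0})^{1/R}$ for a small constant $c_1$. Then $m\le c/h$, and $h\ge n^{-1/100}$ for large $n$. The number of cells is at most $C\mu^{-3\beta_0}\varepsilon^{-2-\gamma}\log n$, so we may take $\beta=3\beta_0$.

*Empirical minors.* For $|P|\le\ell'$, the operator $\mathrm i[H(v),P]$ is a combination of Pauli strings of weight at most $L$. The absolute values of its coefficients sum to at most $C\|v\|_{\rm loc}$. Substituting the estimates $\hat f$ of a frame gives a linear function $\hat u_P^v$ of $v$. Define the seminorm
$$\mathcal R(v)=\max_{\rm frames}\ \max_{|P|,|P'|\le\ell'}\big|\hat u_P^v\hat d_{P'}-\hat u^v_{P'}\hat d_P\big| .$$
Each expression inside the absolute value differs from $\kappa W^v_{P,P'}(t_*)$ by at most $\eta\|v\|_{\rm loc}$, where $\eta=Ch^R$. In particular, $\mathcal R(w^\circ)\le d\eta$. Proposition 2 now gives
$$\min_\lambda\|v-\lambda w\|_\infty\le C\mu^{-\beta_0}\big(\mathcal R(v)+\eta\|v\|_{\rm loc}\big)+\frac{\|v\|_{\rm loc}}{16d}. \tag{3}$$
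Choose $c_1$ so small that $C\mu^{-\beta_0}\cdot4d\eta\le\varepsilon/(16d)$.

*Iteration.* We maintain a vector $\hat w$ and a radius $\rho$ such that
$$\operatorname{supp}\hat w\subseteq\operatorname{supp}w,\qquad\|\hat w-\varsigma w^\circ\|_{\rm loc}\le\rho\quad\text{for some }\varsigma=\pm1. \tag{4}$$
Start with $\hat w=0$ and $\rho=d$. While $\rho\ge\varepsilon$, find any $v$ with
$$\|v\|_\infty=1,\qquad\|v-\hat w\|_{\rm loc}\le\rho,\qquad\mathcal R(v)\le d\eta .$$
The vector $\varsigma w^\circ$ is feasible. The search takes one linear program for each face of the cube.

The vector $v-\varsigma w^\circ$ has local norm at most $2\rho\le2d$, and its value of $\mathcal R$ is at most $2d\eta$. Applying (3) to it gives
$$\min_\lambda\|v-\lambda w\|_\infty\le\frac{\varepsilon}{16d}+\frac{2\rho}{16d}\le\frac{3\rho}{16d}.$$
Since $\|v\|_\infty=1$, it follows that $v$ is within $3\rho/(8d)$ of $w^\circ$ or of $-w^\circ$.

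Let the new $\hat w$ be $v$ with all entries of modulus at most $3\rho/(8d)$ set to zero. It is supported in $\operatorname{supp}w$, and its entrywise error is at most $3\rho/(4d)$. Thus (4) holds with $\rho$ replaced by $3\rho/4$. After $O(\log(2d/\varepsilon))$ rounds we have $\rho<\varepsilon$. This completes the proof of Theorem 1. ∎

### B. Proof of Theorem 2

*Proof outline.* We verify A(iii) from the amplitudes for flipping two genes, and A(ii) from the perturbation of the weights. Theorem 1 then gives $\pm w^\circ$. To find the sign, we run the learned dynamics in both directions and look for the product state.

*Step 1: conditioning.* Write $\psi_0=\bigotimes_i\phi_i$, and let $\phi_i^\perp$ be a unit vector orthogonal to $\phi_i$. Put $\xi_i=\langle\phi_i^\perp|Q|\phi_i\rangle$ and $\chi_i=\langle\phi_i^\perp|Y|\phi_i\rangle$. Direct computation gives
$$|\xi_i|=\tfrac12\sqrt{1-z_i^2},\qquad|\chi_i|=\sqrt{1-y_i^2},\qquad\bar\xi_i\chi_i=\tfrac12(y_iz_i+\mathrm ix_i).$$
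The component of $H(v)\psi_0$ in which exactly genes $i$ and $j$ are flipped has amplitude
$$A_{ij}(v)=v_{ij}\,\xi_i\chi_j+v_{ji}\,\chi_i\xi_j. \tag{5}$$
For $O=|\phi_i\phi_j\rangle\langle\phi_i^\perp\phi_j^\perp|$ we have $A_{ij}(v)=\langle[O,H(v)]\rangle_0$. Hence
$$|A_{ij}(v)|\le C\max_{|P|\le2}|u_P^v(0)| .$$

In case (b), the dictionary is the given list. Only one term of (5) is present, so A(iii) holds with $q=0$, $\ell=2$ and constant $\mu$.

In case (a), the dictionary contains all ordered pairs. The real-linear map $(v_{ij},v_{ji})\mapsto A_{ij}(v)$ has bounded norm, and its determinant has modulus $|\Delta_{ij}|/4$, where
$$\Delta_{ij}=x_iy_jz_j-x_jy_iz_i .$$
Under the uniform law, $x_i$ is uniform on $[-1,1]$, and $y_iz_i=\frac12(1-x_i^2)\sin2\theta_i$ for an independent uniform angle $\theta_i$. Except with probability $O(s^{1/4})$, we have $|x_j|(1-x_i^2)\ge\sqrt s$. In that case $|\Delta_{ij}|\le s$ confines $\sin 2\theta_i$ to an interval of length $4\sqrt s$, which has probability $O(s^{1/4})$.

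Bounded densities change these estimates only by a constant. Take $s=n^{-12}$ and a union bound over pairs. With probability $1-O(1/n)$, A(iii) holds with $q=0$, $\ell=2$ and $\mu=n^{-13}$.

*Step 2: no return.* Define the mean impurity
$$\mathcal I(t)=\frac1n\sum_j\big(1-\|\mathbf b_j(t)\|^2\big).$$

**Proposition 3.** *Let $G$ and the weights be as in Theorem 2. Fix $\psi_0$, and suppose that at least $p'n$ edges $(i,j)$ satisfy $1-z_i^2\ge p'$ and $1-y_j^2\ge p'$. For each $T'$ there is $\sigma=\sigma(d,p,p',T')>0$ such that, with probability $1-O(1/n)$, inequality (1) and the bound $\mathcal I(t)\ge\sigma^2t^2$ hold for all $t,t'\in[-T',T']$.*

The proof is in Appendix D. The hypothesis is immediate in case (b). In case (a), for small $p'$ each edge qualifies with probability at least $3/4$, and disjoint edges are independent. By Chebyshev's inequality, the hypothesis holds with probability $1-O(1/n)$.

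Take $T'=(T+1)(1+2/p)$. Theorem 1 now yields $\hat w$ within $\varepsilon$ of $\varsigma w^\circ$, with the stated sample sizes.

*Step 3: the sign.* Put $\alpha=\|w\|_\infty$. Each weight has modulus at least $p/2$ with probability at least $1/2$, so $\alpha\ge p/2$ except with exponentially small probability. Fix a small constant $\zeta>0$. We may assume that $\varepsilon$ and $h$ are below any required constant.

Let $|P|=1$ and $|\tau|\le T+1$. Compare the evolutions of $P$ for time $\tau$ under $H(\hat w)$ and under $H(\varsigma w^\circ)$. Truncate both at a large constant radius by Lemma 1(b). By Duhamel's formula, the truncated evolutions differ by $O(\varepsilon)$. Thus the evolution under $H(\hat w)$ approximates $P(\varsigma\tau/\alpha)$ to any prescribed constant accuracy.

Truncating this evolution in the known graph of $\hat w$ gives an explicit operator on a constant number of qubits. Choose $L$ at least this large. For each frame we can then compute
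$$\tau\longmapsto\mathcal I(t_*+\varsigma\tau/\alpha),\qquad|\tau|\le T+1,$$
to accuracy $\zeta$. The argument stays in $[-T',T']$ and passes through zero.

A minimizer $\hat\tau$ of the computed function on a fine constant grid has true impurity at most $3\zeta$. Proposition 3 gives
$$|\varsigma\hat\tau+\alpha t_*|\le\sqrt{3\zeta}/\sigma .$$
Every frame has $t_*\ge-Ch$. By Proposition 1(b) with $m=2$, some frame has $t_*\ge p/32-Ch$. For small $\zeta$ and $h$, the value $\hat\tau$ of largest modulus therefore has sign $-\varsigma$. This determines $\varsigma$, and we output $\varsigma\hat w$. ∎

### C. Proof of Theorem 3

The terms of a matching commute and have eigenvalues $0,\pm1$. Each outcome probability at time $t$ therefore has the form
$$\sum_{\mathbf s\in\{-2,\dots,2\}^{n/2}}c_{\mathbf s}\,e^{\mathrm it\,\mathbf s\cdot w}, \tag{6}$$
with coefficients that do not depend on $w$ or $t$. By (5), A(iii) holds with constant $\mu$. The target $j$ of an edge $e$ satisfies
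$$\|\mathbf b_j(t)-\mathbf b_j(t')\|=|\sin(w_e(t-t'))| .$$
Hence A(ii) holds when $T=1$ and all weights lie in $[1/2,1]$.

*(a)* Let $\nu$ be uniform on $[0,1]$. Give the first edge weight $1$, and draw the other weights independently and uniformly from $\{1,1-3\varepsilon\}$. An estimate of accuracy $\varepsilon$ determines them all.

At time $t$, the two possible states of an edge have overlap $\frac12(1+\cos3\varepsilon t)\ge e^{-C\varepsilon^2}$. Given the times, each weight is therefore guessed wrongly with probability at least $\frac14e^{-2CN\varepsilon^2}$. Different edges are independent given the times, so the success probability is at most
$$\big(1-\tfrac14e^{-2CN\varepsilon^2}\big)^{n/2-1}.$$
This is at least $1/2$ only if $N=\Omega(\varepsilon^{-2}\log n)$.

*(b)* Take rationally independent weights in $(1/2,1)$, with $\nu$ uniform on $[0,1]$. For $w'$ near $w$, the frequencies $\mathbf s\cdot w'$ are distinct. Consider the functions $1$, $\cos(t\,\mathbf s\cdot w')$ and $\sin(t\,\mathbf s\cdot w')$, with one nonzero $\mathbf s$ from each pair $\pm\mathbf s$. Their Gram matrix on $[0,1]$ is invertible and continuous in $w'$.

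Hence some real combination $g$ of them satisfies
$$\int_0^1(1+g(t))\,e^{\mathrm it\,\mathbf s\cdot w'}dt=\int_0^1e^{\mathrm it\,\mathbf s\cdot w}dt\qquad\text{for all }\mathbf s,$$
and $g\to0$ uniformly as $w'\to w$. Choose $w'$ not proportional to $w$ and close enough that $|g|\le1/2$. Then $1+g$ is a probability density satisfying A(i). By (6), the two laws of the data coincide.

*(c)* Let $\nu$ be uniform on $[0,10\pi]$. Give the first edge weight $1/5$ or $2/5$, and give all others weight $1$. Averaging (6) removes exactly the terms with $\mathbf s\cdot w\neq0$. In both instances, $\mathbf s\cdot w=0$ holds exactly when $s_1=0$ and the other coordinates sum to zero. The two laws of the data coincide. ∎

## Appendix

### A. Useful Lemmas

Both lemmas are standard in substance. We state them in the form needed here.

**Lemma 1 (Locality).** *Let $O$ act on a set $X$ of $m$ qubits. In (b)–(d), $t$ lies in a fixed bounded interval.*

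*(a) The operator $\mathcal L^rO$ is a sum of operators on at most $m+rk$ qubits each, whose norms add up to at most $(2d(m+k))^rr!\,\|O\|$. Moreover, $|f_O(t)|\le2\|O\|$ on the strip $|\operatorname{Im}t|\le1/(4d(m+k))$.*

*(b) Evolving $O$ under only the terms contained within distance $r$ of $X$ changes $O(t)$ by at most $m\|O\|C^{r+1}/r!$. With the same distances, this also holds for any other coefficients in $[-1,1]$ on the terms of $H$.*

*(c) Suppose that $X$ is a union of sets $X_i$ at pairwise distance greater than $2r+1$. Then its reduced state at time $t$ is within $2mC^{r+1}/r!$, in trace norm, of the product of the reduced states on the $X_i$.*

*(d) For real coefficients $c_P$, we have $\operatorname{Var}_t\big(\sum_{|P|=1}c_PP\big)\le C\sum_Pc_P^2$.*

*Proof.* (a) An operator on $m+ik$ qubits meets at most $d(m+ik)$ terms. One more commutator therefore multiplies the sum of norms by at most $2d(m+k)(i+1)$. The bound on the strip follows by Taylor expansion about $\operatorname{Re}t$.

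(b) This is the Lieb–Robinson bound of [19, Lemma 5]. For terms $h_Z$ of diameter at most one, that lemma bounds the error of restricting the evolution to a region by $|X|\,\|O\|(2\zeta_0|t|)^s/s!$. Here $s$ is the distance from $X$ to the complement of the region, and $\zeta_0=\max_j\sum_{Z\ni j}|Z|\,\|h_Z\|\le dk$.

(c) The truncated evolution factorizes over the disjoint neighborhoods of the $X_i$, and so does $\psi_0$. Apply (b) to $X$ and to each $X_i$.

(d) By (c), covariances decay faster than exponentially in the distance, while balls grow at most exponentially. The covariance matrix therefore has bounded absolute row sums. ∎

**Lemma 2 (Propagation of smallness).** *Fix $a,T_1,c_0>0$ and an integer $r_0$. There are $C$ and $\vartheta<1$ with the following property. Let $\varphi$ be analytic with $|\varphi|\le M$ on $|\operatorname{Im}t|<a$. Let $t_1<\dots<t_m$ lie in $[-T_1,T_1]$, with gaps at least $c_0/m$. Then, for real $|t|\le T_1$ and $r\le r_0$,*
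$$|\varphi^{(r)}(t)|\le C\big(C^m\max_i|\varphi(t_i)|+\vartheta^mM\big).$$

*Proof.* Map the strip onto the unit disk by $z=\tanh(\pi t/(4a))$, and regard $\varphi$ as a function of $z$. The nodes $z_i$ lie in a fixed compact real interval and satisfy $|z_i-z_j|\ge c|i-j|/m$. Put $B_j(z)=(z-z_j)/(1-z_jz)$. Then
$$\prod_{j\ne i}|B_j(z_i)|\ge(c/2m)^{m-1}(i-1)!\,(m-i)!\ge C^{-m}.$$
Let $\delta=\max_i|\varphi(z_i)|$. The interpolant
$$G(z)=\sum_i\varphi(z_i)\prod_{j\neq i}\frac{B_j(z)}{B_j(z_i)}$$
is bounded by $C^m\delta$ on the disk. Since $\varphi-G$ vanishes at the nodes, the maximum principle gives
$$|\varphi-G|\le(M+C^m\delta)\prod_j|B_j| .$$
Take a fixed smaller disk whose interior contains the image of $[-T_1,T_1]$. On it, every $|B_j|$ is at most some $\vartheta<1$. Cauchy's estimates finish the proof. ∎

### B. Proof of Proposition 1

Informational completeness gives bounded unbiased estimators of the single-qubit Pauli operators. Their products give a bounded unbiased estimator $\hat P(x)$ of every Pauli string of weight at most $L$, computed from a cell $x$. Let $\hat{\mathbf b}_j(x)$ be the resulting estimator of the $j$-th Bloch vector. Let $t_x$ denote the hidden time of $x$.

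*Step 1: random blocks.* Put $B=\lceil n^{1/10}\rceil$. Draw $(2L+1+R)B$ qubits independently and uniformly. Divide them into $2L+1$ *sorting blocks* and $R$ *reference blocks* $S_1,\dots,S_R$, each of size $B$.

Let $\varrho=\lfloor c\log n\rfloor$, with $c$ so small that balls of radius $4\varrho+2$ contain at most $n^{1/4}$ qubits. The drawn qubits are pairwise more than $4\varrho+2$ apart, except with probability $O(B^2n^{-3/4})=O(n^{-1/2})$. We work on this event.

By Lemma 1(c), given the time, outcomes on sets more than $2\varrho+1$ apart are independent up to a total variation error that decays faster than every power of $n$. There are only polynomially many cells, and polynomially many events below. We may therefore treat such outcomes as independent when bounding each event.

*Step 2: comparing cells.* Divide the sample into $C\log n$ *anchors*, $Ch^{-2}\log n$ *centers*, and the remaining *main cells*. For a block $S$ and an anchor $y$, define
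$$\langle x,y\rangle_S=\frac1B\sum_{j\in S}\hat{\mathbf b}_j(x)\cdot\hat{\mathbf b}_j(y),\qquad g_{y,S}(t)=\frac1B\sum_{j\in S}\mathbf b_j(t)\cdot\hat{\mathbf b}_j(y).$$
Also define
$$K(t,u)=\frac1n\sum_j\mathbf b_j(t)\cdot\mathbf b_j(u).$$

Put $\omega=n^{-1/25}$, so that $\omega\le h^4$ and $B\omega^2\ge n^{1/50}$. Apply Hoeffding's inequality to the choice of blocks, then to the anchor outcomes, and then to the outcomes of the other cells. Use a grid in $t$ and the derivative bounds of Lemma 1(a). Except with probability $O(1/n)$,
$$|g_{y,S}(t)-K(t,t_y)|\le\omega,\qquad|g'_{y,S}(t)-\partial_tK(t,t_y)|\le\omega,\qquad|\langle x,y\rangle_S-g_{y,S}(t_x)|\le\omega. \tag{7}$$
This holds for all blocks $S$, anchors $y$, other cells $x$, and $t\in[-1,T+1]$.

Define two vectors indexed by the anchors:
$$\Psi_S(x)=(\langle x,y\rangle_S)_y,\qquad\Gamma(t)=(K(t,t_y))_y .$$
The first is observed, and $\|\Psi_S(x)-\Gamma(t_x)\|_\infty\le2\omega$. We claim that, with probability $1-O(1/n)$,
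$$c|t-t'|\le\|\Gamma(t)-\Gamma(t')\|_\infty\le C|t-t'|\qquad(t,t'\in I). \tag{8}$$

The upper bound follows from Lemma 1(a). For the lower bound, consider
$$\varphi(u)=\frac{K(t,u)-K(t',u)}{t-t'} .$$
It is analytic and uniformly bounded on a fixed strip. By (1), $(\varphi(t)-\varphi(t'))/(t-t')\ge\sigma^2$, so $\varphi'\ge\sigma^2$ somewhere in $I$.

Fix a large constant $m$, and cut $\mathcal T$ into $2m$ consecutive pieces of equal measure. With probability $1-O(1/n)$, each piece contains an anchor time. Alternate pieces give $m$ anchor times with gaps at least $p/(2m)$. Lemma 2 then gives
$$\sigma^2\le C^{m+1}\max_y|\varphi(t_y)|+C\vartheta^m .$$
For $m$ large, this proves (8).

*Step 3: groups and frames.* For a center $z$, write $\Psi(z)=\Psi_{S_1}(z)$. For each sorting block $S$, the *group* of $z$ consists of the main cells $x$ with
$$\|\Psi_S(x)-\Psi(z)\|_\infty\le h^2 .$$
By (8), these cells satisfy $|t_x-t_z|\le Ch^2$. Call $z$ *usable* if each of its $2L+1$ groups has at least $M=C_2h^{-2R-2}\log n$ cells, where $C_2$ is a large constant.

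We form one frame from every tuple $(z_0,\dots,z_R)$ of usable centers whose pairwise $\Psi$-distances lie in $[h,\Lambda h]$. The constant $\Lambda$ is chosen in Step 6. There are polynomially many frames.

Fix a frame. By (8), the times of its centers are pairwise between $ch$ and $Ch$ apart. Let $y$ be an anchor attaining $\|\Psi(z_0)-\Psi(z_1)\|_\infty$. Put
$$g=K(\cdot,t_y),\qquad g_l=g_{y,S_l}\quad(1\le l\le R).$$
Then $|g(t_{z_0})-g(t_{z_1})|\ge h/2$. By the mean value theorem, the bound on $g''$, and (7), there is an interval $J$ of constant length centered at $t_{z_0}$ on which $|g'|\ge c$ and all $|g_l'|\ge c$.

We use $g_1$ as a coordinate on $J$. Define
$$F_P=f_P\circ g_1^{-1},\qquad s_0=\langle z_0,y\rangle_{S_1},\qquad t_*=g_1^{-1}(s_0),\qquad\kappa=1/g_1'(t_*).$$
By (7), $|t_*-t_{z_0}|\le C\omega$. Also $c\le|\kappa|\le C$, and
$$F_P(s_0)=f_P(t_*),\qquad F_P'(s_0)=\kappa f_P'(t_*).$$
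We will estimate $F_P(s)$ for each $s\in\{s_0,s_0+h,\dots,s_0+Rh\}$.

*Step 4: an expansion with observable terms.* Fix such an $s$. Set $g_{R+1}=g_1$, and define
$$U_0=1,\qquad U_m(t)=\prod_{l=1}^m(g_l(t)-s).$$
Each $g_l-s$ has a unique zero $\tau_l\in J$, and this zero is within $Ch$ of $t_{z_0}$. Define recursively
$$\varphi_0=f_P,\qquad a_m=\varphi_m(\tau_{m+1}),\qquad\varphi_{m+1}=\frac{\varphi_m-a_m}{g_{m+1}-s}.$$
The last quotient is a ratio of two divided differences at $\tau_{m+1}$. The one in the denominator has modulus at least $c$. By induction, each $\varphi_m$ has bounded derivatives of every fixed order on $J$.

Unwinding the recursion gives $f_P=\sum_{m\le R}a_mU_m+\varphi_{R+1}U_{R+1}$, with $|a_m|\le C$ and $a_0=F_P(s)$. Hence
$$f_P(t)=F_P(s)+\sum_{m=1}^Ra_mU_m(t)+O(h^{R+1})\qquad\text{for }|t-t_{z_0}|\le Ch. \tag{9}$$

Because the reference blocks are independent given the time, the statistic
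$$\hat U_m(x)=\prod_{l=1}^m\big(\langle x,y\rangle_{S_l}-s\big),\qquad m\le R,$$
has conditional mean $U_m(t_x)$.

*Step 5: removing the mixture.* Fix a sorting block $S$ at distance greater than $2\varrho+1$ from the support of $P$. Condition on the anchors, the centers, the times of the main cells, and their outcomes on $S$. This fixes the groups for $S$. Under the conditioning, $\hat P(x)$ and $\hat U_m(x)$ still have means $f_P(t_x)$ and $U_m(t_x)$.

Let $\operatorname{av}_i$ denote the average over the group of $z_i$. Hoeffding's inequality gives
$$\operatorname{av}_i\hat P=\operatorname{av}_if_P(t_x)+O(h^{R+1}),\qquad\operatorname{av}_i\hat U_m=\operatorname{av}_iU_m(t_x)+O(h^{R+1}). \tag{10}$$
For large $C_2$, a union bound makes (10) hold, with probability $1-O(1/n)$, for all groups of size at least $M$ and all choices of $P,y,s,m$ described above. The data-dependent choice of frames therefore causes no difficulty.

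Solve the observed linear system
$$\sum_{i=0}^R\alpha_i\operatorname{av}_i\hat U_m=\mathbf 1[m=0],\qquad0\le m\le R. \tag{11}$$
After dividing row $m$ by $h^m$, its entries are $\theta_i^m+O(h)$, where $\theta_i=(g(t_{z_i})-s)/h$. The $\theta_i$ are bounded and pairwise at least $c$ apart. The matrix is thus a small perturbation of a well-conditioned Vandermonde matrix, and $|\alpha_i|\le C$.

Combining (9), (10) and (11) gives
$$\sum_i\alpha_i\operatorname{av}_i\hat P=F_P(s)+O(h^{R+1}). \tag{12}$$

The learner does not know which sorting blocks are far from $P$. However, each qubit of $P$ is within distance $2\varrho+1$ of at most one drawn qubit. So (12) holds for at least $L+1$ of the $2L+1$ sorting blocks. Since $F_P(s)$ does not depend on the sorting block, the median of the estimates has error $O(h^{R+1})$.

Interpolate these medians at the $R+1$ values of $s$. The function $F_P$ has bounded derivatives, so the value and derivative of the interpolant at $s_0$ have error $O(h^R)$. Take them as $\hat f_P$ and $\hat d_P$. This proves (a).

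*Step 6: there are enough frames.* Partition $[0,T]$ into intervals of a common length $\delta\asymp h^2$, small enough that $\Gamma$ varies by at most $h^2/2$ on each. Let $\mathcal T'$ be the union of the intervals in which $\mathcal T$ has relative measure at least $p/(2T)$. Then $|\mathcal T'|\ge p/2$, and each of these intervals has $\nu$-mass at least $ch^2$.

With probability $1-O(1/n)$, each such interval contains a center time and at least $M$ main-cell times. Those main cells belong to all groups of that center. Thus every point of $\mathcal T'$ is within $\delta$ of the time of a usable center.

We use the following fact twice: by greedy selection, a set of measure $b$ contains $m$ points that are pairwise at least $b/(2m)$ apart.

Cover $[0,T]$ by consecutive windows of length $\lambda h$, for a constant $\lambda$. Keep the windows in which $\mathcal T'$ has relative measure at least $p/(8T)$. Their total length is at least $p/4$. Each kept window contains $R+1$ points of $\mathcal T'$ with gaps at least $p\lambda h/(16T(R+1))$.

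Choose $\lambda$ large, and then $\Lambda$ large. By (8), usable centers next to these points form a frame. Hence every point of a kept window is within $Ch$ of a frame time.

Finally, the kept windows contain $m$ points with gaps at least $p/(8m)$. For $m\le c/h$, the nearby frame times have gaps at least $p/(16m)$. This proves (b). ∎

### C. Proof of Proposition 2

By Lemma 1(a), each minor $W^v_{P,P'}$ is analytic and bounded by $C\|v\|_{\rm loc}$ on a fixed strip. Lemma 2 therefore gives
$$|\partial_t^rW^v_{P,P'}(0)|\le\delta\qquad(r\le q,\ \ |P|,|P'|\le\ell'), \tag{13}$$
where
$$\delta=C\Big(C^m\max_{i,P,P'}|W^v_{P,P'}(t_i)|+\vartheta^m\|v\|_{\rm loc}\Big).$$
It suffices to find $\lambda$ with $\mu\|v-\lambda w\|_\infty\le C\delta$.

Write
$$\Omega(F,O)=\langle\mathrm i[F,O]\rangle_0,\qquad\bar E_a=E_a-\langle E_a\rangle_0,\qquad\bar H=\sum_aw_a\bar E_a,\qquad V=\langle\bar H^2\rangle_0 .$$
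Let $\Pi_a$ project the qubits of $S_a$ onto their initial state, and put $O_a=\Pi_a\bar E_a$. Then $O_a|\psi_0\rangle=0$ and $\langle\psi_0|O_a=\langle\psi_0|\bar E_a$. Consequently, every operator $F$ satisfies
$$|\langle\bar E_aF\rangle_0|=|\Omega(F,O_a)|. \tag{14}$$

*Step 1: the energy variance is extensive.* Fix $t\in I$. Put
$$Z=\sum_{|P|=1}f_P'(t)P,\qquad\Sigma=\sum_{|P|=1}f_P'(t)^2 .$$
By A(ii), $\Sigma\ge\sigma^2n$. The energy variance is conserved, so the uncertainty relation and Lemma 1(d) give
$$\Sigma^2=\langle\mathrm i[H,Z]\rangle_t^2\le4V\operatorname{Var}_t(Z)\le CV\Sigma .$$
Hence $V\ge cn$.

The sum $V=\sum_aw_a\langle\bar E_aH\rangle_0$ has at most $dn$ nonzero terms. By (14), some Pauli string $P_*$ of weight at most $k$ satisfies $|\Omega(H,P_*)|\ge c$.

*Step 2: tangency at each order.* Put $D=H(v)$ and $D_r=\mathcal L^rD$. Extending $W^v$ bilinearly to operators, we have the identity
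$$W^v_{O(-t),\,P_*(-t)}(t)=\Omega(D(t),O)\,\Omega(H,P_*)-\Omega(D(t),P_*)\,\Omega(H,O).$$
Let $O$ act on at most $\ell+2k+qk$ qubits, and differentiate $r\le q$ times at zero. By Lemma 1(a) and (13), the left side is at most $C\delta\|O\|$ in modulus. Define
$$\lambda_r=\frac{\Omega(D_r,P_*)}{\Omega(H,P_*)}\in\mathbb R,\qquad F_r=D_r-\lambda_rH .$$
We obtain
$$|\Omega(F_r,O)|\le C\delta\|O\|\qquad(0\le r\le q). \tag{15}$$

The numbers $\lambda_r$ with $r\ge1$ describe a possible nonlinear change of clock. The next step shows that they are small.

*Step 3: the clock is linear.* Let $1\le r\le q$. In this case the dictionary has bounded degree. We compute
$$J_r=\langle\bar HD_r+D_r\bar H\rangle_0$$
in two ways.

First, $D_r=\lambda_rH+F_r$. By (14) and (15),
$$J_r=2\lambda_rV+2\operatorname{Re}\sum_aw_a\langle\bar E_aF_r\rangle_0=2\lambda_rV+O(n\delta).$$

Second, $D_r=\mathrm i[\bar H,F_{r-1}]$, so $\bar HD_r+D_r\bar H=\mathrm i[\bar H^2,F_{r-1}]$. Therefore
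$$J_r=-\sum_{a,b}w_aw_b\,\Omega(F_{r-1},\bar E_a\bar E_b).$$
The operator $F_{r-1}$ is a sum of operators whose supports have diameter at most $q$ in the graph of the dictionary. Suppose that $S_a$ and $S_b$ are more than $q$ apart in that graph. Then each summand misses at least one of the two sets. The corresponding factor $\bar E_a$ or $\bar E_b$ splits off in the product state $\psi_0$ and has mean zero.

Only $O(n)$ pairs $(a,b)$ remain, and each contributes $O(\delta)$ by (15). Thus $J_r=O(n\delta)$. Since $V\ge cn$, the two computations give $|\lambda_r|\le C\delta$.

*Step 4: conclusion.* Put $v'=v-\lambda_0w$. Then $H(v')=F_0$, and $\mathcal L^jH(v')=F_j+\lambda_jH$ for $j\ge1$. By (15) and Step 3,
$$|\Omega(\mathcal L^jH(v'),O)|\le C\delta\|O\|\qquad(0\le j\le q)$$
for all $O$ as in Step 2. For $|P|\le\ell$ and $r\le q$, Leibniz's rule and Lemma 1(a) give
$$\partial_t^ru_P^{v'}(0)=\sum_{j=0}^r\binom rj\,\Omega\big(\mathcal L^jH(v'),\mathcal L^{r-j}P\big)=O(\delta).$$
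By A(iii), $\mu\|v'\|_\infty\le C\delta$. ∎

### D. Proof of Proposition 3

At least $p'n/d$ genes $j$ are targets of a qualifying edge $(i,j)$. Fix one, and fix $t,t'\in[-T',T']$. Put $\iota_j=1-\mathbf b_j\cdot\mathbf b_j$. It is nonnegative and vanishes at zero, so $\iota_j'(0)=0$.

Showing the dependence on the weights explicitly, define
$$\Phi_j(w)=\int_0^1\mathbf b_j'(t'+s(t-t');w)\,ds,\qquad\Theta_j(w)=\int_0^1(1-s)\,\iota_j''(st;w)\,ds .$$
Then $\mathbf b_j(t)-\mathbf b_j(t')=(t-t')\Phi_j$ and $\iota_j(t)=t^2\Theta_j$. In particular, $\Theta_j\ge0$.

*Step 1: time zero.* The vector $\mathbf b_j'(0;w)$ is affine in $w_{ij}$. Its slope has norm $(1-z_i)\sqrt{1-y_j^2}\ge c$.

Next, $\iota_j$ is four times the determinant of the reduced state of qubit $j$. Expanding that determinant by the Cauchy–Binet formula gives
$$\iota_j''(0;w)=8\sum_{i'\ne j}|A_{i'j}(w)|^2,$$
with the amplitudes from (5). The amplitude $A_{ij}$ is affine in $w_{ij}$, with slope of modulus at least $c$.

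For each of the two quantities $\mathbf b_j'(0)$ and $\iota_j''(0)$, there is therefore a weight vector $w^0$ on $G$ with $\|w^0-\bar w\|_\infty\le p/2$ at which that quantity has norm at least $c$.

*Step 2: the given times.* Rescaling the weights rescales time. Hence $\Phi_j(\lambda w^0)=\lambda\varphi(\lambda)$, where
$$\varphi(\lambda)=\int_0^1\mathbf b_j'\big(\lambda(t'+s(t-t'));w^0\big)\,ds .$$
This function is analytic and bounded on a fixed strip, and $\|\varphi(0)\|\ge c$. Apply Lemma 2 to its components, with a large constant number of equally spaced nodes in $[1-p/4,1]$. At one of these nodes, $\|\varphi\|\ge c$.

So there is $w^1$ with $\|w^1-\bar w\|_\infty\le3p/4$ and $\|\Phi_j(w^1)\|\ge c_3$, for a constant $c_3>0$. The same argument applies to $\Theta_j$, with the factor $\lambda$ replaced by $\lambda^2$.

*Step 3: many genes.* By Lemma 1(b), $\Phi_j$ is uniformly within $c_3/8$ of a function $\tilde\Phi_j$ of the weights in a ball of constant radius about $j$. By Duhamel's formula, $\tilde\Phi_j$ has a bounded Lipschitz constant.

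With probability at least a constant, all the weights in this ball are close enough to those of $w^1$ that $\|\tilde\Phi_j\|\ge c_3/2$. Events for genes with disjoint balls are independent, so the number of events that occur has variance $O(n)$. By Chebyshev's inequality, with probability $1-O(1/n)$,
$$\frac1n\sum_j\|\Phi_j(w)\|^2\ge c .$$
The same argument gives $\frac1n\sum_j\Theta_j(w)\ge c$.

By Lemma 1(a), both averages are Lipschitz in $(t,t')$, uniformly in $n$ and $w$. A union bound over a fine grid of constant size extends the two bounds, with half the constant, to all $t,t'\in[-T',T']$. This completes the proof of Proposition 3. ∎
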